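# Re-weighted Large Margin Comparisons Attain the L₁ Bound of Label Distribution Learning by Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**—Wang, Geng and Xue showed that the expected $L_1$-norm loss of Label Distribution Learning (LDL) controls the excess error of single-label and multi-label classification. Their bound involves neither weights nor margins, and it is not convex in the parameters of the maximum entropy model. We strengthen this relation and make it attainable. First, we place a convex re-weighted margin loss between the excess error and the $L_1$-norm loss, with the best possible constant. The new relation holds for arbitrary comparisons between labels, including cyclic ones. Second, we give a convex method whose excess error is, up to label mismatch and an $O(n^{-1/2})$ remainder, within any factor $A>1$ of the least $L_1$-norm loss in the model. It needs no assumption on the distribution of the instances. For single-label classification with $m$ labels and weight norm $B$, the remainder is $O(mBe^{4B/A}/\sqrt n)$ when $A\ge 7/5$. Finally, we prove a separation. When $m$ and the inverse accuracy are polynomial in $B$, attaining the single-label bound costs $\exp(O(B\log B))$, whereas every convex kernel scheme that minimizes the $L_1$-norm loss itself costs $\exp(B^{2-o(1)})$ in the worst case.

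**Index Terms**—Label Distribution Learning (LDL), Classification, Re-weighting, Large Margin, Convex Surrogate, Agnostic Learning

## 1 Introduction

An instance often fits several labels to different extents. A face, for example, may show anger, disgust and fear with degrees $d=(0.40,0.35,0.25)$. Label Distribution Learning (LDL) [2] trains a model $g$ to predict such degrees. For Single-Label Learning (SLL) or Multi-Label Learning (MLL), the labels with the highest predicted degrees then form a classifier $\hat g$.

Fitting the degrees and finding the top labels are different goals. In the example, the prediction $(0.37,0.38,0.25)$ has $L_1$-norm loss $0.06$ and picks the wrong label. The prediction $(0.8,0.1,0.1)$ has loss $0.8$ and picks the right one. Wang, Geng and Xue [1, Theorem 2] connected the two goals, for both SLL and MLL, by

$$L(\hat g)-L^*\le 2\,\mathbb E\|g_x-d_x\|_1+2\,\mathbb E\|d_x-\hat\eta_x\|_1. \tag{1}$$

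Here $L$ is the error probability, $L^*$ is its minimum, and $\hat\eta$ is the normalized conditional probability. They asked whether re-weighting and large margin could give a tighter bound. A second question is whether an algorithm can reach the smallest value of (1). The $L_1$-norm loss of the maximum entropy model is not convex, and the optimizer used in [1] has no global guarantee.

This paper answers both questions with a method that we call Comparison LDL (*CMP-LDL*), which learns comparisons between candidate predictions.

1. We bound the excess error of any such predictor by a convex re-weighted margin loss. For the comparisons made by an LDL function, this tightens both terms of (1) (Theorem 1). A variant needs only $\binom m2$ comparisons, however many labels are positive (Theorem 2).
2. We show that a convex program attains the bound of the best maximum entropy model up to any factor $A>1$ (Theorems 3 and 4).
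3. We show that accurate minimization of the $L_1$-norm loss by convex kernel schemes needs a nearly quadratically larger exponent (Theorem 5).

Section 2 discusses earlier work. Section 3 gives the relation and the algorithm, Section 4 gives the guarantees, and Section 5 concludes. All proofs are in the Supplementary Material after the references.

## 2 Related Work

Our work draws on the theory of LDL, on agnostic learning, and on pairwise comparisons.

Wang and Geng proved an $L_1$ plug-in bound for SLL [3] and introduced weights and margins into LDL [4]. The analysis in [1] covers MLL as well. It also bounds the error through the empirical $L_1$-norm loss, with remainder $O(m^2B/\sqrt n)$. The label distribution margin was developed in [5]. Plug-in bounds for top-$k$ prediction in terms of the largest coordinate error are also known [6]. These results bound the error of a given model. They do not give an algorithm that competes with the least $L_1$-norm loss.

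For two labels, Shalev-Shwartz, Shamir and Sridharan [7] learned a sigmoid under absolute loss, to accuracy $\alpha$, in time $\exp(O(B\log(B/\alpha)))$. This is the closest algorithmic result, and we use their kernel and their idea of embedding the model in its Hilbert space. Birnbaum and Shalev-Shwartz [8] traded approximation ratio for time. Daniely, Linial and Shalev-Shwartz [9] showed that kernel methods need $\exp(\gamma^{-\Omega(1)})$ examples to reach a constant ratio for halfspaces with margin $\gamma$. Theorem 5 shows that the nearly linear exponent of [7] does not extend to many labels. Recent multi-class agnostic learners assume Gaussian or log-concave instances [10], [11]. Consistency bounds for convex surrogates, such as [12], are stated through the best surrogate risk, whereas our benchmark is the non-convex loss in (1).

Several ingredients are borrowed. The residual in our loss appears in pairwise coupling [13], and taking the worst competitor is standard in structured hinge losses [14]. We decode by maximal lotteries [15], which have been used for dueling bandits [16] and for Bradley–Terry preferences [17]. Ordering by wins is analyzed for ranking in [18], and robust tournaments for classification in [19]. Our lower bound combines Sherstov's theorem on DNF formulas [20] with a lifting of moment-matched distributions in the style of Dagan and Feldman [21].

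## 3 The CMP-LDL Approach

We fix notation, state the new relation, and then derive the algorithm from it.

### 3.1 Preliminaries

The labels are $[m]=\{1,\dots,m\}$ with $m\ge2$, and $\Delta$ is the probability simplex on $[m]$. An instance $x$ is drawn from an arbitrary distribution and carries a label distribution $d_x\in\Delta$. An LDL function is a map $x\mapsto g_x\in\Delta$. For a vector $v$ and a set $S$, write $v(S)=\sum_{j\in S}v_j$. All functions are measurable.

Let $\eta_{x,j}$ be the probability that label $j$ is correct for $x$, and let $\hat\eta_x=\eta_x/\eta_x([m])$. As in [1], we assume $\eta_x\neq0$. The two settings are as follows.

| | Error $L$ | Number of predicted labels $k(x)$ | Scale $\kappa_x$ |
|---|---|---|---|
| SLL | probability of a wrong label | $1$ | $1$ |
| MLL | expected fraction of wrong labels | $\#\{j:\eta_{x,j}\ge1/2\}$ | $2\eta_x([m])/m$ |

Following [1], we treat $k(x)$ as given. A Bayes prediction $Y_x$ is a set of $k(x)$ labels with the largest $\eta_{x,j}$. Put $\bar\kappa=\sup_x\kappa_x\le2$. We do not need the assumption of [1] that $d$ and $\eta$ rank the labels alike.

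A classifier $\hat h$ returns a possibly random set of $k(x)$ labels. Its *mismatch* is

$$\mathcal M(\hat h)=\mathbb E\Big[\kappa_x\sum_{j\in \hat h(x)\triangle Y_x}|d_{x,j}-\hat\eta_{x,j}|\Big]\le\mathbb E\big[\kappa_x\|d_x-\hat\eta_x\|_1\big].$$

Only labels on which $\hat h$ differs from the Bayes prediction are counted. The mismatch is zero if $d=\hat\eta$, the setting of [1, Theorem 3].

For $g,d\in\Delta$, define

$$\|g-d\|_{[k]}=2\max_{|S|=k}|g(S)-d(S)|\le\min\{\|g-d\|_1,\ 2k\|g-d\|_\infty\}.$$

The first bound holds because the positive and negative parts of $g-d$ have equal mass.

### 3.2 Relation between LDL and Classification

A *comparator of order $k$* is a real antisymmetric matrix $h=(h_{TS})$ indexed by the $k$-subsets of $[m]$. A positive entry $h_{TS}$ expresses a preference for $T$ over $S$. No transitivity is required. Every $g\in\Delta$ defines the comparator

$$h^g_{TS}=\frac{g(T)-g(S)}{g(T)+g(S)},\qquad 0/0=0.$$

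We call $h$ an *$A$-amplification* of $g$ if $h_{TS}=c_{TS}h^g_{TS}$ with every $c_{TS}\in[1,A]$.

For two sets $T$ and $S$, let

$$\ell_{TS}(h,d)=d(T)-d(S)-\big(d(T)+d(S)\big)h_{TS}.$$

This is the shortfall of $h_{TS}$ from the margin $h^d_{TS}$, weighted by the total degree $d(T)+d(S)$. Let $T_d$ be a set of $k$ labels with the largest degrees, with ties broken by a fixed rule. Our loss is

$$\ell(h,d)=\max_{|S|=k}\ell_{T_dS}(h,d). \tag{2}$$

It is convex in $h$, and it is nonnegative because $S=T_d$ is allowed.

To predict, we use a *maximal lottery* of $h$. This is a distribution $\pi$ on the $k$-subsets such that

$$\sum_S\pi_Sh_{TS}\le0\quad\text{for every }T. \tag{3}$$

One exists because a symmetric zero-sum game has value zero, and it can be found by linear programming. Given comparators $h_x$ of order $k(x)$, the induced classifier $\hat h$ draws its prediction from a maximal lottery of $h_x$.

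**Theorem 1** (Relation between LDL and Classification). *For SLL and MLL, and for arbitrary comparators $h_x$ of order $k(x)$,*

$$L(\hat h)-L^*\le\mathbb E[\kappa_x\,\ell(h_x,d_x)]+\mathcal M(\hat h).$$

*Moreover, if a comparator $h$ of order $k$ is an $A$-amplification of $g\in\Delta$, then $\ell(h,d)\le A\|g-d\|_{[k]}$ for every $d\in\Delta$.*

The point mass on the top $k$ labels of $g$ is a maximal lottery of $h^g$. The classifier $\hat g$ of [1] is therefore a special case.

**Corollary 1.** *Every LDL function $g$ satisfies*

$$L(\hat g)-L^*\le\mathbb E[\kappa_x\,\ell(h^{g_x},d_x)]+\mathcal M(\hat g)\le\mathbb E\big[\kappa_x\|g_x-d_x\|_{[k(x)]}\big]+\mathcal M(\hat g).$$

Each term is at most the corresponding term of (1). For the prediction $(0.8,0.1,0.1)$ in Section 1, with $d=\eta$, the bound (1) is $1.6$ and the first bound of Corollary 1 is $0$.

The constant cannot be reduced, whatever rule is used to decode $g$. Take $g=(\frac12+t,\frac12-t)$ with $t>0$. The case $d=\eta=g$ forces the rule to output the first label. The case $d=\eta=(0,1)$ then has excess error $1$ and $L_1$-norm loss $1+2t$.

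For a single $g$, the outer inequality of Corollary 1 is an elementary plug-in estimate. What Theorem 1 adds is that the same constant survives on a whole linear space of predictors, under a convex loss.

Comparators of order $k$ are large when $k$ is large, so we also give a version that compares single labels only. Let $h$ have order one. Say that $j$ *beats* $i$ if $h_{ji}>0$, or if $h_{ji}=0$ and $j<i$. Let $\tilde h$ output $k(x)$ labels with the most wins. Define

$$\ell^{\rm pair}(h,d)=\frac32\max_\sigma\sum_{i:\,d_i>d_{\sigma(i)}}[\ell_{i\sigma(i)}(h,d)]_+, \tag{4}$$

where $\sigma$ ranges over the permutations of $[m]$. This loss is convex and does not depend on $k$.

**Theorem 2** (Relation through Label Pairs). *For arbitrary comparators $h_x$ of order one,*

$$L(\tilde h)-L^*\le\mathbb E[\kappa_x\,\ell^{\rm pair}(h_x,d_x)]+\mathcal M(\tilde h).$$

*If $h$ is an $A$-amplification of $g$, then $\ell^{\rm pair}(h,d)\le3A\|g-d\|_1$.*

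For $A=1$ the resulting coefficient is $3\kappa_x$. In MLL it is at most the coefficient $2$ of (1) whenever the expected number of positive labels of $x$ is at most $m/3$.

### 3.3 Algorithm Formulation

From now on the instances lie in the unit ball of $\mathbb R^q$. Let $\phi$ and $\mathcal H$ be the feature map and the Hilbert space of the kernel $1/(2-x\cdot x')$, so that $\|\phi(x)\|\le1$.

A comparator has one free entry for each unordered pair of candidates. Let $p$ be the total number of free entries over the orders in use. We predict them by $V\phi(x)$, where $V\in\mathcal H^p$ and $\|V\|^2=\sum_{i\le p}\|V_i\|^2$. CMP-LDL minimizes the expected value of (2) or (4) over $\|V\|\le R$.

**Algorithm 1** (CMP-LDL). The inputs are $n$ independent examples, a radius $R$, and a Euclidean Lipschitz constant $G$ of the loss.

1. Set $V^1=0$.
2. For $t=1,\dots,n$, take a subgradient $s_t$ of the loss of example $t$ at $V^t\phi(x_t)$. Let $V^{t+1}$ be the projection of $V^t-\frac{R}{G\sqrt n}\,s_t\otimes\phi(x_t)$ onto the ball of radius $R$.
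3. Return $h_x=\frac1n\sum_{t=1}^nV^t\phi(x)$.

A subgradient of (2) is found by enumeration, and one of (4) by solving an assignment problem. Only kernel values are needed. Training and prediction thus take a number of arithmetic operations polynomial in $n$, $q$, $m$ and $p$.

## 4 Theoretical Results

Let $\mathrm{SF}$ denote the softmax function. For $B\ge1$, the maximum entropy model is

$$\mathcal G=\{x\mapsto\mathrm{SF}(w_1\cdot x,\dots,w_m\cdot x):\ \|w_j\|_2\le B\text{ for all }j\}.$$

After rescaling, this is the class of [1] with $B=\Lambda_1\Lambda_2$. Our benchmarks are

$$\mathrm{opt}=\min_{g\in\mathcal G}\mathbb E\|g_x-d_x\|_{[k(x)]}\ \le\ \mathrm{opt}_1=\min_{g\in\mathcal G}\mathbb E\|g_x-d_x\|_1.$$

We do not assume $d\in\mathcal G$. For $\delta\in(0,1)$ and $A>1$, put

$$\varepsilon_n=\frac{1+3\sqrt{\ln(1/\delta)}}{\sqrt n},\qquad\gamma(A)=\begin{cases}4/A,&A\ge7/5,\\ \sqrt2\,\ln\frac3{A-1},&1<A<7/5.\end{cases}$$

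### 4.1 Upper Bounds on Error Probability

**Theorem 3** (SLL). *Fix $A>1$. Run Algorithm 1 with the loss (2), $G=1$ and $R=2mBe^{\gamma(A)B}$. With probability at least $1-\delta$,*

$$L(\hat h)-L^*\le A\cdot\mathrm{opt}+2mBe^{\gamma(A)B}\varepsilon_n+\mathcal M(\hat h).$$

The first term refers to the globally best model in $\mathcal G$. The second is linear in $m$ and free of the dimension. Three choices of $A$ are worth noting.

- With $A=2$, the coefficient of (1) is attained with remainder $2mBe^{2B}\varepsilon_n$.
- Every $A\in(1,2)$ beats that coefficient and keeps the rate $n^{-1/2}$.
- With $A=B/\ln B$ and $B>1$, the remainder is $2mB^5\varepsilon_n$, so the method is polynomial in all parameters.

**Theorem 4** (MLL). *There is a universal constant $C$ such that each of the following holds with probability at least $1-\delta$, for suitable $G$ and $R$.*

*(i) If $k(x)\le\bar k$ for all $x$ and $1<A\le2$, then Algorithm 1 with the loss (2) gives*

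$$L(\hat h)-L^*\le\bar\kappa\Big[A\cdot\mathrm{opt}+m^{\bar k}\exp\Big(C\bar kB\ln(2B)\ln\tfrac A{A-1}\Big)\varepsilon_n\Big]+\mathcal M(\hat h).$$

*(ii) For arbitrary $k(x)$ and $A>1$, Algorithm 1 with the loss (4) gives*

$$L(\tilde h)-L^*\le\bar\kappa\big[3A\cdot\mathrm{opt}_1+5mBe^{\gamma(A)B}\varepsilon_n\big]+\mathcal M(\tilde h).$$

Part (i) approaches the coefficient of Corollary 1 when few labels are positive. Part (ii) loses a factor of three and is polynomial in $m$ for any number of positive labels.

For constant $A$, these remainders are exponential in $B$, while the remainder in [1, Theorem 3] is linear in $B$. However, that theorem leads to a guarantee in terms of $\mathrm{opt}_1$ only once a non-convex problem has been solved globally.

### 4.2 Cost of Minimizing the L₁-norm Loss

One could instead minimize the $L_1$-norm loss by a convex method, as [7] does for two labels, and then apply (1). We now determine the exponent of that route, in a model adapted from [9].

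A *convex kernel scheme* consists of:

- any map $\phi$ from the unit ball of $\mathbb R^q$ to the unit ball of a Hilbert space;
- a loss $\mathbb R^p\times\Delta\to[0,\infty)$, convex and $G$-Lipschitz in its first argument, with $p$ arbitrary;
- a radius $R$, a tolerance $\epsilon>0$, and any decoder $\mathbb R^p\to\Delta$.

Its predictors are $x\mapsto V\phi(x)+b$ with $\|V\|\le R$ and $b\in\mathbb R^p$. The scheme is *$\alpha$-accurate* if, for every instance distribution and every $d$, each predictor within $\epsilon$ of the least expected loss decodes to an LDL function with expected $L_1$-norm loss at most $\mathrm{opt}_1+\alpha$. Its *cost* is $GR/\epsilon$. The square of the cost is the usual sample size for stochastic subgradient descent.

**Theorem 5** (Cost of the $L_1$-norm Loss).

*(i) For all $m$, $q$, $B$ and $\alpha\in(0,1)$, there is an $\alpha$-accurate scheme of cost at most $\frac{12\sqrt m}{\alpha}(9m/\alpha)^{B^2}$.*

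*(ii) For every $\nu\in(0,1)$ there are a constant $C_\nu$ and arbitrarily large $B$ with the following property. For some $m\le B^{C_\nu}$ and some $q$, every $\frac1{2m}$-accurate scheme has cost at least $\exp(B^{2-\nu})$.*

Suppose that $m$ and $1/\alpha$ are polynomial in $B$. Theorem 5 then says that the worst-case power of $B$ in the exponent is exactly $2$. In contrast, take $A=1+\alpha/4$ and $\epsilon=\alpha/2$ in Theorem 3. Since $\mathrm{opt}\le2$, CMP-LDL reaches the bound $\mathrm{opt}+\alpha+\mathcal M$ at cost $\exp(O(B\log B))$. For MLL with fixed $\bar k$, the corresponding cost is $\exp(O(B\log^2B))$.

The lower bound concerns convex kernel schemes with small additive error. It is not a lower bound for all algorithms.

## 5 Conclusion

We placed a convex re-weighted margin loss between the excess error and the $L_1$-norm loss of LDL. This tightens the relation of [1] and turns it into a guarantee for a convex algorithm. Among convex kernel schemes, attaining the bound is much cheaper than minimizing the loss that appears in it. The learned classifier generally lies outside the maximum entropy model and may be randomized. We have not evaluated it experimentally.

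Three questions remain open:

1. Can the factor $3$ in Theorem 4(ii) be removed at a cost polynomial in $m$ and with an exponent nearly linear in $B$?
2. Does the separation of Section 4.2 hold for all algorithms, under a standard hardness assumption?
3. Can $k(x)$ be learned together with the comparisons?

## References

[1] J. Wang, X. Geng, and H. Xue, "Re-weighting large margin label distribution learning for classification," *IEEE Trans. Pattern Anal. Mach. Intell.*, doi:10.1109/TPAMI.2021.3082623.

[2] X. Geng, "Label distribution learning," *IEEE Trans. Knowl. Data Eng.*, vol. 28, no. 7, 2016.

[3] J. Wang and X. Geng, "Theoretical analysis of label distribution learning," in *Proc. AAAI*, 2019.

[4] J. Wang and X. Geng, "Classification with label distribution learning," in *Proc. IJCAI*, 2019.

[5] J. Wang and X. Geng, "Label distribution learning machine," in *Proc. ICML*, 2021.

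[6] M. Wydmuch, K. Jasinska, M. Kuznetsov, R. Busa-Fekete, and K. Dembczyński, "A no-regret generalization of hierarchical softmax to extreme multi-label classification," in *Proc. NeurIPS*, 2018.

[7] S. Shalev-Shwartz, O. Shamir, and K. Sridharan, "Learning kernel-based halfspaces with the 0-1 loss," *SIAM J. Comput.*, vol. 40, no. 6, 2011.

[8] A. Birnbaum and S. Shalev-Shwartz, "Learning halfspaces with the zero-one loss: Time-accuracy tradeoffs," in *Proc. NIPS*, 2012.

[9] A. Daniely, N. Linial, and S. Shalev-Shwartz, "The complexity of learning halfspaces using generalized linear methods," in *Proc. COLT*, 2014.

[10] I. Diakonikolas, G. Iakovidis, and M. Ma, "Polynomial-time robust multiclass linear classification under Gaussian marginals," arXiv:2605.21428, 2026.

[11] I. Diakonikolas, D. M. Kane, and M. Ma, "Robust learning of multi-index models under logconcave distributions via weak partial learners," arXiv:2610.41961, 2026.

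[12] M. Mohri and Y. Zhong, "Linear-core surrogates: Smooth loss functions with linear rates for classification and structured prediction," arXiv:2604.27742, 2026.

[13] T.-F. Wu, C.-J. Lin, and R. C. Weng, "Probability estimates for multi-class classification by pairwise coupling," *J. Mach. Learn. Res.*, vol. 5, 2004.

[14] I. Tsochantaridis, T. Joachims, T. Hofmann, and Y. Altun, "Large margin methods for structured and interdependent output variables," *J. Mach. Learn. Res.*, vol. 6, 2005.

[15] P. C. Fishburn, "Probabilistic social choice based on simple voting comparisons," *Rev. Econ. Stud.*, vol. 51, no. 4, 1984.

[16] M. Dudík, K. Hofmann, R. E. Schapire, A. Slivkins, and M. Zoghi, "Contextual dueling bandits," in *Proc. COLT*, 2015.

[17] P. Gölz, N. Haghtalab, and K. Yang, "Distortion of AI alignment: Does preference optimization optimize for preferences?" arXiv preprint, 2025.

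[18] M.-F. Balcan, N. Bansal, A. Beygelzimer, D. Coppersmith, J. Langford, and G. B. Sorkin, "Robust reductions from ranking to classification," *Mach. Learn.*, vol. 72, 2008.

[19] A. Beygelzimer, J. Langford, and P. Ravikumar, "Error-correcting tournaments," in *Proc. ALT*, 2009.

[20] A. A. Sherstov, "The approximate degree of DNF and CNF formulas," in *Proc. STOC*, 2022; full version arXiv:2209.01584.

[21] Y. Dagan and V. Feldman, "Interaction is necessary for distributed learning with privacy or communication constraints," in *Proc. STOC*, 2020.

[22] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. ICML*, 2003.

[23] N. Cesa-Bianchi, A. Conconi, and C. Gentile, "On the generalization ability of on-line learning algorithms," *IEEE Trans. Inf. Theory*, vol. 50, no. 9, 2004.

[24] I. S. Gradshteyn and I. M. Ryzhik, *Table of Integrals, Series, and Products*, 7th ed. Academic Press, 2007.

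[25] A. E. Ingham, "A note on Fourier transforms," *J. London Math. Soc.*, vol. 9, 1934.

[26] R. P. Boas, *Entire Functions*. Academic Press, 1954.

## Supplementary Material

### A. Proof of Theorem 1

**Reduction to degrees.** Fix $x$ and a set $S$ of size $k=k(x)$. Its conditional error is $1-\eta(S)$ for SLL and $(\eta([m])+k-2\eta(S))/m$ for MLL. In both cases its conditional excess error is

$$\kappa\big(\hat\eta(Y)-\hat\eta(S)\big)\le\kappa\big(d(T_d)-d(S)\big)+\kappa\sum_{j\in S\triangle Y}|d_j-\hat\eta_j|, \tag{5}$$

where we used $d(Y)\le d(T_d)$. The last term has expectation $\mathcal M$. The case $k=0$ is trivial, so let $k\ge1$.

**The lottery.** Write $T=T_d$, $a=d(T)>0$, $r_S=a-d(S)\in[0,a]$ and $\lambda=\ell(h,d)$. By (5), it suffices to show $\sum_S\pi_Sr_S\le\lambda$. This is clear if $\lambda\ge a$, so assume $\lambda<a$.

The definition of $\lambda$ gives $r_S-(2a-r_S)h_{TS}\le\lambda$ for every $S$. Hence

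$$h_{TS}\ge\frac{r_S-\lambda}{2a-r_S}=\frac{r_S-\lambda}{2a-\lambda}+\frac{(r_S-\lambda)^2}{(2a-r_S)(2a-\lambda)}\ge\frac{r_S-\lambda}{2a-\lambda}.$$

The last denominator is positive and does not depend on $S$. Averaging over $\pi$ and using (3) gives $\sum_S\pi_Sr_S\le\lambda$.

**Amplifications.** Put $e=d-g$. Let $T$ and $S$ be any two sets with $d(T)\ge d(S)$, and let $h_{TS}=c\,h^g_{TS}$ with $c\in[1,A]$. We claim that

$$\ell_{TS}(h,d)\le2A\max\{e(T),-e(S),0\}. \tag{6}$$

If $g(T)=g(S)=0$, the left side is at most $d(T)=e(T)$. Otherwise, since $d(T)-d(S)\le c\,(d(T)-d(S))$,

$$\ell_{TS}(h,d)\le c\,\ell_{TS}(h^g,d)=2c\,\frac{d(T)g(S)-d(S)g(T)}{g(T)+g(S)}=2c\,\frac{g(S)e(T)-g(T)e(S)}{g(T)+g(S)}.$$

The last fraction is a convex combination of $e(T)$ and $-e(S)$, which proves (6). Taking $T=T_d$ and maximizing over $S$ gives $\ell(h,d)\le A\|g-d\|_{[k]}$. ∎

### B. Proof of Theorem 2

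Let $S$ be the predicted set and $T=T_d$. Put $P=S\setminus T$, $Q=T\setminus S$ and $s=|P|=|Q|$. By (5), it suffices to show $d(Q)-d(P)\le\ell^{\rm pair}(h,d)$.

**A flow.** Form a network with an arc $j\to i$ of infinite capacity whenever $j$ beats $i$. Give each label vertex capacity $3/2$. Join a source to each label of $P$, and each label of $Q$ to a sink, by arcs of capacity one. We claim that there is a flow of value $s$.

A finite cut removes the source arcs of some $P_0\subseteq P$, the sink arcs of some $Q_0\subseteq Q$, and a set $X$ of labels. Its capacity is $|P_0|+|Q_0|+\frac32|X|$. Put $P'=P\setminus(P_0\cup X)$ and $Q'=Q\setminus(Q_0\cup X)$. If either set is empty, the capacity is at least $s$.

Otherwise, let $U\supseteq P'$ be the set of labels reachable from $P'$ without entering $X$. Since we have a cut, $Q'\cap U=\emptyset$. Every label outside $U\cup X$ beats every label of $U$. The average number of wins in $P'$ is therefore at most

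$$\tfrac12(|P'|-1)+|U|-|P'|+|X|,$$

while the average in $Q'$ is at least $\frac12(|Q'|-1)+|U|$. The labels of $P'$ were selected and those of $Q'$ were not, so the first average is at least the second. Thus

$$2|X|\ge|P'|+|Q'|\ge2s-|P_0|-|Q_0|-|X|,$$

where the second step uses $P\cap Q=\emptyset$. The capacity is again at least $s$, and the max-flow min-cut theorem proves the claim.

**From the flow to the loss.** Let $z_{ij}$ be the flow on $j\to i$. All source and sink arcs are saturated, so conservation gives

$$d(Q)-d(P)=\sum_{i,j}z_{ij}(d_i-d_j).$$

If $z_{ij}>0$, then $h_{ij}\le0$, so $d_i-d_j\le\mathbb I(d_i>d_j)[\ell_{ij}(h,d)]_+$. The matrix $\frac23z$ has row and column sums at most one. It is thus entrywise below a doubly stochastic matrix, which is a convex combination of permutation matrices by Birkhoff's theorem. Therefore $d(Q)-d(P)\le\ell^{\rm pair}(h,d)$.

Finally, for an $A$-amplification, (6) gives $[\ell_{ij}]_+\le2A([e_i]_++[-e_j]_+)$ whenever $d_i>d_j$. The sum along any permutation is at most $2A\|e\|_1$. Multiplying by $3/2$ finishes the proof. ∎

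### C. Proofs of Theorems 3 and 4

The first lemma is the standard online-to-batch argument [22], [23].

**Lemma 1.** *Fix $V^*$ with $\|V^*\|\le R$. With probability at least $1-\delta$, the expected loss of the output of Algorithm 1 exceeds that of $V^*$ by at most $GR\varepsilon_n$.*

*Proof.* Let $D_t$ be the loss of $V^t$ minus the loss of $V^*$ on example $t$, and let $\beta=R/(G\sqrt n)$. Convexity and the contraction property of the projection give

$$2\beta D_t\le\|V^t-V^*\|^2-\|V^{t+1}-V^*\|^2+\beta^2G^2.$$

Summing yields $\sum_tD_t\le GR\sqrt n$. Also $|D_t|\le2GR$. By the Hoeffding–Azuma inequality, with probability at least $1-\delta$ the sum of the conditional means of the $D_t$ exceeds $\sum_tD_t$ by at most $GR\sqrt{8n\ln(1/\delta)}$. Divide by $n$ and apply Jensen's inequality to the averaged iterate. ∎

It remains to find amplifications of small norm. For an entire function $F(f)=\sum_{\mathbf a}c_{\mathbf a}f^{\mathbf a}$ of the scores $f=(f_1,\dots,f_m)$, define

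$$\|F\|_*=\sum_{\mathbf a}|c_{\mathbf a}|(\sqrt2B)^{|\mathbf a|}.$$

This norm is submultiplicative. The kernel has the feature map $\phi(x)=(2^{-(l+1)/2}x^{\otimes l})_{l\ge0}$. A product of $l$ factors $w_j\cdot x$ therefore has norm at most $\sqrt2(\sqrt2B)^l$ in $\mathcal H$. Hence

$$\|x\mapsto F(w_1\cdot x,\dots,w_m\cdot x)\|_{\mathcal H}\le\sqrt2\,\|F\|_*. \tag{7}$$

**Lemma 2.** *For $g\in\mathcal G$ and $A>1$, there is $V$ with $\|V\|\le2mBe^{\gamma(A)B}$ such that $V\phi(x)$ is an order-one $A$-amplification of $g_x$ for every $x$.*

*Proof.* With $f_j=w_j\cdot x$ we have $h^g_{ij}=\tanh((f_i-f_j)/2)$. By [24, 3.981.1],

$$\tanh(t/2)=\int_0^\infty\frac{2\sin\omega t}{\sinh\pi\omega}\,d\omega.$$

For $\tau\ge1$, let $\psi_\tau(t)$ be the integral over $[0,\tau]$. For $\omega\ge1$ and $t\ge0$,

$$|\sin\omega t|\le\omega\min(1,t)\le2.17\,\omega\tanh(t/2),\qquad\frac2{\sinh\pi\omega}\le4.01e^{-\pi\omega}.$$

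Moreover, $\int_\tau^\infty\omega e^{-\pi\omega}d\omega\le0.42\,\tau e^{-\pi\tau}\le0.42\,e^{-\pi}e^{-2(\tau-1)}$. Together these give

$$|\psi_\tau(t)-\tanh(t/2)|\le\theta\,|\tanh(t/2)|,\qquad\theta=\tfrac16e^{-2(\tau-1)}.$$

We now define an odd function $\psi$ with $\psi(t)/\tanh(t/2)\in[1,A]$ for $t\ne0$.

- If $A\le7/5$, choose $\tau\ge1$ so that $\theta=(A-1)/(A+1)$, and put $\psi=\psi_\tau/(1-\theta)$. Then $2\tau=\ln\frac{e^2(A+1)}{6(A-1)}\le\ln\frac3{A-1}$.
- If $A\ge7/5$, let $\psi_0$ be the function just built for $7/5$, for which $\tau=1$. Put $s=5A/7$ and $\psi(t)=s\psi_0(t/s)$. The required ratio follows from $\tanh(t/2)\le s\tanh(t/(2s))\le s\tanh(t/2)$ for $t\ge0$. The frequencies of $\psi$ are at most $7/(5A)$.

In both cases $\psi(t)=\int\sin(\omega t)\,\mu(d\omega)$ for a positive measure $\mu$ supported on $\{\omega\ge0:2\sqrt2\,\omega\le\gamma(A)\}$. Also $\int\omega\,\mu(d\omega)=\psi'(0)\le7/10$. Using $\sinh y\le ye^y$,

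$$\|\psi(f_i-f_j)\|_*\le\int\sinh(2\sqrt2B\omega)\,\mu(d\omega)\le1.4\sqrt2\,Be^{\gamma(A)B}.$$

Set $h_{ij}=\psi(f_i-f_j)$. By (7), each entry has norm at most $2.8Be^{\gamma(A)B}$. There are fewer than $m^2/2$ free entries, and $2.8/\sqrt2<2$. ∎

**Lemma 3.** *For $g\in\mathcal G$, $1<A\le2$ and $k$-sets $T,S$, there is $F\in\mathcal H$ with $F(x)=c(x)h^{g_x}_{TS}$, where $c(x)\in[1,A]$ for all $x$, and*

$$\|F\|_{\mathcal H}\le\exp\Big(C'kB\ln(2B)\ln\tfrac A{A-1}\Big)$$

*for a universal constant $C'$.*

*Proof.* Put $Z_\pm(f)=\sum_{j\in T}e^{f_j}\pm\sum_{j\in S}e^{f_j}$, so that $h^g_{TS}=Z_-/Z_+$. At most $2k$ scores occur, and each lies in $[-B,B]$. We approximate $1/Z_+$ in ratio.

*Step 1: a smoothing density.* We use a sinc product, as in [25]. With $J=\lceil2B\rceil$, let

$$\rho(t)=c_0\prod_{i=1}^J\Big(\frac{\sin(t/i)}{t/i}\Big)^2$$

be a probability density. The product is at least $1-\pi^2/18$ on $[-1,1]$, so $c_0\le2$.

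For $|t|\ge1$, put $l=\min(\lfloor|t|\rfloor,J)$. Using the first $l$ factors and $l!\le e\,l^{l+1/2}e^{-l}$,

$$\rho(t)\le2\,(l!/|t|^l)^2\le2t^{-2}e^2l^3e^{-2l}.$$

Since $\min(|t|,2B)\le l+1$ and $l^3e^{-l}\le27e^{-3}$, we get $\rho(t)e^{\min(|t|,2B)}\le54/t^2$. Therefore

$$\int\rho(t)\,e^{\min(|t|,2B)}\,dt\le e+108\le C_0:=111.$$

The Fourier transform of $\rho$ is supported in $[-\tau,\tau]$, where $\tau=2\sum_{i\le J}1/i=O(\ln 2B)$. Bernstein's inequality in $L^1$ [26, Ch. 11] gives $\|\rho^{(l)}\|_1\le\tau^l$ for every $l\ge0$.

*Step 2: a constant-factor reciprocal.* Let $t$ have independent coordinates with density $\rho$, and let $\mathrm{clip}$ truncate each coordinate to $[-B,B]$. Define

$$P_0(f)=\mathbb E\big[1/Z_+(\mathrm{clip}(f+t))\big].$$

For $f$ in the cube, $Z_+(f)P_0(f)=\mathbb E[1/\sum_j\lambda_je^{u_j}]$. Here $\lambda$ is a probability vector depending only on $f$, and $|u_j|\le\min(|t_j|,2B)$. By Jensen's inequality, this expectation lies between $1/\sum_j\lambda_j\mathbb Ee^{u_j}$ and $\sum_j\lambda_j\mathbb Ee^{-u_j}$. So it lies in $[1/C_0,C_0]$.

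The function $P_0$ is the convolution of a product of copies of $\rho$ with a function bounded by $e^B$. Thus $|\partial^{\mathbf a}P_0|\le e^B\tau^{|\mathbf a|}$ everywhere. It follows that $P_0$ is entire and $\|P_0\|_*\le\exp(B+2\sqrt2\,kB\tau)$.

*Step 3: improving the factor.* Put $E=1-Z_+P_0/C_0$, which lies in $[0,1-C_0^{-2}]$ on the cube. With $l_0=\lceil C_0^2\ln\frac A{A-1}\rceil$, define

$$F=\frac A{C_0}Z_-P_0\sum_{l=0}^{l_0-1}E^l=A(1-E^{l_0})\frac{Z_-}{Z_+}.$$

On the cube $E^{l_0}\le(A-1)/A$, so $A(1-E^{l_0})\in[1,A]$. We have $\|Z_\pm\|_*\le2ke^{\sqrt2B}$. Submultiplicativity gives $\|F\|_*\le\exp(O(l_0kB\ln 2B))$, and (7) completes the proof. ∎

**Proof of Theorem 3.** For $k=1$, the loss (2) is a maximum of affine functions whose gradients have norm $0$ or $d_i+d_j\le1$. So $G=1$ is valid. Apply Lemma 2 to a model attaining $\mathrm{opt}$. By the second part of Theorem 1, the resulting $V^*$ has expected loss at most $A\cdot\mathrm{opt}$. Lemma 1 and the first part of Theorem 1 give the result. ∎

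**Proof of Theorem 4.** (i) The loss (2) is $2$-Lipschitz, and $p\le\frac12\sum_{k=1}^{\bar k}m^{2k}\le m^{2\bar k}$. Apply Lemma 3 to every free entry, for a model attaining $\mathrm{opt}$. This gives $V^*$ with expected loss at most $A\cdot\mathrm{opt}$. Its norm is at most $m^{\bar k}$ times the bound of Lemma 3 with $k=\bar k$. Take this value as $R$, and conclude by Lemma 1, Theorem 1 and $\kappa_x\le\bar\kappa$.

(ii) For a fixed permutation, each unordered pair occurs at most once in (4). The sum of $(d_i+d_{\sigma(i)})^2$ over these pairs is at most $2$. So $G=3/\sqrt2$ is valid. Take $R=2mBe^{\gamma(A)B}$, so that $GR\le5mBe^{\gamma(A)B}$. Apply Lemma 2 to a model attaining $\mathrm{opt}_1$, and conclude by Lemma 1 and Theorem 2. ∎

### D. Proof of Theorem 5(i)

Use the loss $\|u-d\|_1+\min_{v\in\Delta}\|u-v\|_1$ on $\mathbb R^m$. It is convex with $G=2\sqrt m$. Decode $u$ to an $L_1$-nearest point of $\Delta$. By the triangle inequality, the $L_1$-norm loss of the decoded point is at most the loss of $u$.

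Put $\epsilon=\alpha/3$, $\beta=2B^2\ln(3m/\epsilon)$ and $\sigma=\beta^{-1/2}$. Let $\xi$ and $\xi'$ be independent standard Gaussian vectors in $\mathbb R^q$. Take the feature map

$$\phi(x)(\xi)=\exp\big(\sqrt\beta\,\xi\cdot x-\beta\|x\|^2/2-\beta/2\big)$$

into $L^2$ of the Gaussian measure. Then $\|\phi(x)\|\le1$. For bounded $F$, a change of variables gives

$$\mathbb EF(x+\sigma\xi)=e^{\beta/2}\langle F(\sigma\,\cdot),\phi(x)\rangle.$$

Let $g_x=\mathrm{SF}(Wx)$ attain $\mathrm{opt}_1$. Softmax is holomorphic where all $|\mathrm{Im}f_j|<\pi/2$. Where all $|\mathrm{Im}f_j|\le1$, it satisfies $\|\mathrm{SF}(f)\|_1\le1/\cos1<2$. Define

$$F(y)=\mathrm{Re}\,\mathbb E\big[\mathrm{SF}(W(y+\mathrm i\sigma\xi'))\,\mathbb I(\|\sigma W\xi'\|_\infty\le1)\big],\qquad u(x)=\mathbb EF(x+\sigma\xi).$$

Since $\|F(y)\|_2\le2$, we have $u=V\phi$ with $\|V\|\le R:=2e^{\beta/2}=2(9m/\alpha)^{B^2}$.

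Let $z=\sigma(\xi+\mathrm i\xi')$ and $\Omega=\{\|Wz\|_\infty\le1\}$. The indicator in $F$ equals one on $\Omega$. Both $\Omega$ and the law of $z$ are invariant under $z\mapsto e^{\mathrm i\theta}z$. On $\Omega$, the map $\zeta\mapsto\mathrm{SF}(W(x+\zeta z))$ is holomorphic near the closed unit disc. The mean value property therefore gives

$$\mathbb E[\mathrm{SF}(W(x+z))\,\mathbb I_\Omega]=g_x\,\mathbb P(\Omega).$$

Each $|w_j\cdot z|^2$ is $\sigma^2\|w_j\|^2$ times a chi-squared variable with two degrees of freedom. Hence

$$\|u(x)-g_x\|_1\le3\,\mathbb P(\Omega^c)\le3m\,e^{-\beta/(2B^2)}=\epsilon.$$

The expected loss of $u$ is thus at most $\mathrm{opt}_1+2\epsilon$. Every predictor within $\epsilon$ of the least expected loss has expected loss at most $\mathrm{opt}_1+\alpha$. The cost $GR/\epsilon$ is as stated. ∎

### E. Proof of Theorem 5(ii)

We use [20, Theorem 1.1]: for every fixed $\nu'>0$ and every $N$, there is a DNF formula on $N$ variables, of size $N^{O(1)}$ and width $O(1)$, such that any real polynomial approximating it pointwise within $1/3$ has degree $\Omega(N^{1-\nu'})$.

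**Step 1: matching moments.** Take such a formula $F$ on $N-1$ variables, with $\nu'=\nu/3$ and $N$ large. Let $w$ be its width, $m-1$ its number of terms, and $D=\Omega(N^{1-\nu/3})$ its approximate degree.

By linear programming duality, there is a function $\psi$ with $\|\psi\|_1=2$ and $\langle\psi,F\rangle>2/3$ that is orthogonal to all polynomials of degree below $D$. Its positive and negative parts are probability distributions $\mu_+$ and $\mu_-$. They have equal moments of all degrees below $D$, and $\mathbb E_{\mu_+}F-\mathbb E_{\mu_-}F>2/3$. Encode each input as $u\in\{\pm\frac12\}^N$, with $u_N=\frac12$ constant.

**Step 2: a softmax model.** Put $\Lambda=2\ln(12m)$. If term $j<m$ has variable set $I_j$ and literal signs $s_{ji}$, define $a_j\in\mathbb R^N$ by

$$a_j\cdot u=\Lambda\Big(\sum_{i\in I_j}s_{ji}u_i-(|I_j|-1)u_N\Big).$$

This equals $\Lambda/2$ if the term is satisfied and is at most $-\Lambda/2$ otherwise. Also $\|a_j\|\le w\Lambda$. Set $a_m=0$ and $g(u)=\mathrm{SF}(a_1\cdot u,\dots,a_m\cdot u)$. Then $|1-g_m(u)-F(u)|\le1/12$.

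Let $\mu_j=\mu_+$ for $j<m$ and $\mu_m=\mu_-$. Let $\mathbf e_j$ be the $j$th vertex of $\Delta$. Since $\|g-\mathbf e_j\|_1=2(1-g_j)$,

$$\frac1m\sum_j\mathbb E_{\mu_j}\|g(u)-\mathbf e_j\|_1=2-\frac2m\Big(\mathbb E_{\mu_+}[1-g_m]+\mathbb E_{\mu_-}[g_m]\Big)\le2-\frac3m. \tag{8}$$

In contrast, every constant label distribution has average loss exactly $2-2/m$ against $\mathbf e_1,\dots,\mathbf e_m$.

**Step 3: lifting.** Let $q=Nr$, and draw $v$ uniformly from $\{\pm1\}^{N\times r}$. To generate a point of class $j$, first draw $u\sim\mu_j$. Then draw $z\in\{\pm1\}^{N\times r}$ with independent entries, where those in row $i$ have mean $u_i$. Output $x=(v\odot z)/\sqrt q$, where $\odot$ is the entrywise product. Generate $n_0$ points of each class, independently given $v$.

Let $w_j$ have entries $a_{j,i}v_{il}\sqrt{N/r}$. Then $\|w_j\|\le B:=w\Lambda\sqrt N$ and $w_j\cdot x=a_j\cdot\bar z$, where $\bar z$ is the vector of row means of $z$.

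As $r\to\infty$, $\bar z-u\to0$ in probability. Any two generated points coincide with probability at most $(3/4)^q$. The loss is bounded and continuous, so by (8) and Hoeffding's inequality we may choose $n_0\ge4^D$, and then $r$, such that with probability at least $3/4$:

(a) all $mn_0$ points are distinct, and the model with weights $w_j$ has average $L_1$-norm loss at most $2-\frac{11}{4m}$ when class $j$ is labeled $\mathbf e_j$.

These choices do not depend on the scheme.

**Step 4: the feature means nearly agree.** Fix any scheme in dimension $q$. Expand its feature map on the cube as

$$\phi(y/\sqrt q)=\sum_I\hat\phi_I\chi_I(y),$$

where $\chi_I$ are the parity functions. Parseval's identity gives $\sum_I\|\hat\phi_I\|^2\le1$. Given $v$, the mean of $\phi(x)$ under $\mu_\pm$ is

$$\bar\phi_\pm=\sum_I\hat\phi_I\,\chi_I(v)\,\mathbb E_{\mu_\pm}\prod_{(i,l)\in I}u_i.$$

The two moments agree when $|I|<D$, and they differ by at most $2^{1-D}$ otherwise. By orthogonality, $\mathbb E_v\|\bar\phi_+-\bar\phi_-\|^2\le4^{1-D}$.

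Let $\tilde\phi_j$ be the average of $\phi$ over the points of class $j$. Its expected distance from its mean given $v$ is at most $n_0^{-1/2}\le2^{-D}$. By Markov's inequality, with probability at least $1/2$:

(b) $\frac1m\sum_j\|\tilde\phi_j-\bar\phi_+\|\le6\cdot2^{-D}$.

Fix an outcome satisfying both (a) and (b). Take the uniform distribution on its points, with $d_x=\mathbf e_j$ on class $j$. By (a), $d$ is well defined and $\mathrm{opt}_1\le2-\frac{11}{4m}$.

**Step 5: a constant predictor is nearly optimal.** Let $\Phi$ be the loss of the scheme. For every $(V,b)$ with $\|V\|\le R$, Jensen's inequality and (b) give

$$\mathbb E\,\Phi(V\phi(x)+b,d_x)\ge\frac1m\sum_j\Phi(V\tilde\phi_j+b,\mathbf e_j)\ge\frac1m\sum_j\Phi(V\bar\phi_++b,\mathbf e_j)-6GR\,2^{-D}.$$

The last average is the expected loss of a constant predictor. So if $GR/\epsilon<2^D/6$, some constant predictor is within $\epsilon$ of the least expected loss. It decodes to a constant label distribution, whose $L_1$-norm loss is

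$$2-\frac2m\ge\mathrm{opt}_1+\frac3{4m}.$$

Such a scheme is not $\frac1{2m}$-accurate. Every $\frac1{2m}$-accurate scheme therefore has cost at least $2^D/6$.

Finally, $\sqrt N\le B=O(\sqrt N\log N)$ and $m=N^{O(1)}$, so $m\le B^{C_\nu}$. Also $B^{2-\nu}=O(N^{1-\nu/2}\log^2N)=o(D)$. Hence $2^D/6\ge\exp(B^{2-\nu})$ for all large $N$. ∎
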